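# Long Continuation Steps for Dense and Low-Treewidth Monotone Linear Complementarity Problems by Coordinatewise Extrapolation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A continuation algorithm is given for linear complementarity problems with a positive semidefinite matrix of order $n$. It uses exact real arithmetic and works in a wide neighborhood of the central path. Each cycle inverts one Newton matrix and then follows a polygonal path whose direction is corrected one coordinate at a time. A deterministic cycle of $O(n^3)$ operations multiplies the complementarity gap by at most $(\ln n)^2/n$, in place of Ding's ratio of about $1-4/(7\sqrt n)$. If matrices can be multiplied in $O(n^\omega)$ operations, where $2<\omega\le3$, then $O(n^\omega)$ operations reduce the gap by any fixed power of $n$. Given a tree decomposition of width $w$ for the graph of the matrix, a randomized version halves the gap in $nw^{\omega-1}\log^{O(1)}n$ expected operations. The best earlier exponent of $w$ known to us, even for linear programs, is $(\omega+1)/2$.

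## 1. INTRODUCTION

Given a real $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $x,y$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

We treat the monotone case, in which $M$ is positive semidefinite but need not be symmetric. It contains the optimality conditions of linear and convex quadratic programming. We fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. They can then be inverted within the same bound [6]. Every $\omega>2.372$ is admissible [3], and according to the preprint [22] so is every $\omega>9/4$. The notation $\tilde O$ hides powers of $\log n$.

Following Karmarkar's work [17], Kojima, Mizuno, and Yoshise [19] solved (1) in polynomial time by tracing the central path. Ding [9] placed a linear extrapolation between two Newton steps, and proved that this cycle multiplies the gap $x^Ty$ by at most $1-4/(7\sqrt n)+O(1/n)$. Later methods reach the same order of convergence in wide neighborhoods [2]. For dense linear programs, Cohen, Lee, and Song [8] and van den Brand [5] kept the short steps but made them much cheaper on average. The work closest to ours is that of Jiang, Kyng, and Zöcklein [16]. They reduce the gap of a linear program by a constant factor, about $0.909$, with one matrix inversion and a randomized iteration of $\tilde O(n^2)$ expected operations.

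For sparse problems, $n^2$ operations can far exceed the cost of a Newton step. With a tree decomposition of width $w$, a Newton system can be solved in $\tilde O(nw^{\omega-1})$ operations. Dong, Lee, and Ye [12] solved linear programs of treewidth $w$ in $\tilde O(nw^2)$ operations per digit of accuracy. This was lowered to $\tilde O(nw^{(\omega+1)/2})$ in [11, 13] and extended to convex quadratic programs in [14]. For $\omega<3$, these bounds still exceed the cost of one Newton step by a power of $w$.

In this paper, extrapolation does all the work that follows the inversion. Starting from a strictly feasible point whose products $x_iy_i$ are at least half their average, one cycle produces another such point and divides the gap by at least $2^k$, for any prescribed integer $k\ge1$. In exact real arithmetic we obtain the following bounds.

(a) For every positive semidefinite $M$, a deterministic cycle takes one inversion and $O(2^kn^2\log^2n)$ further operations. Hence a cycle of cost $O(n^\omega)$ has convergence ratio at most $n^{2-\omega}\ln^2n$, which tends to zero as $n$ grows.

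(b) If a tree decomposition of width $w$ is given for the graph of $M$, a randomized cycle with $k=1$ takes $\tilde O(nw^{\omega-1})$ expected operations, including the inversion. The same holds for matrices given in a hierarchical form with off-diagonal blocks of rank $w$.

Several ingredients are borrowed. Writing a long step as a nonlinear equation in one fixed contraction is the approach of [16], and the square-root function in that equation is the Chen–Harker–Kanzow–Smale smoothing function (see [7]). Moving a target for the numbers $\sqrt{x_iy_i}$ goes back to [15], and exponential potentials for the centering error appear in [8, 20]. Updating a coordinate only when it becomes stale recalls partial updating [17] and quantized-state integration [18]. Sketching along a tree comes from [12], and its combination with rejection sampling from [10]. Our contribution is the correction rule and its analysis. The rule needs only $\tilde O(n)$ corrections to halve the gap, and they can be located without scanning all coordinates.

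Section 2 describes the algorithm. Section 3 proves the bounds and shows how to start when only a bound on a solution is known. Section 4 discusses the limits of the results.

## 2. THE ALGORITHM

We make the following assumptions:

(i) $n\ge2$, and $\xi^TM\xi\ge0$ for all $\xi\in\mathbb R^n$.

(ii) A point $(x^1,y^1)$ is known in the set

$$N=\Big\{(x,y)>0:\ y=Mx+q,\quad x_iy_i\ge\frac{x^Ty}{2n}\ \text{ for all } i\Big\}.$$

Norms without a subscript are Euclidean or spectral. The vector of ones is $e$, and $X,Y$ are the diagonal matrices formed from $x,y$. Squares and square roots of vectors are taken entrywise. An *operation* is an arithmetic operation, comparison, square root, exponential, or logarithm of real numbers. The randomized version may also draw a uniform number from $[0,1]$.

Fix $(x,y)\in N$ and put

$$\mu=\frac{x^Ty}{n},\quad D=(XY^{-1})^{1/2},\quad v=\sqrt{XYe/\mu},\quad K=I+DMD,\quad Q=2K^{-1}-I. \tag{2}$$

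Then $\|v\|^2=n$ and $v\ge e/\sqrt2$. Since $Y+XM=(XY)^{1/2}KD^{-1}$, the matrix $K$ is the usual Newton matrix up to diagonal scaling. For $d\in\mathbb R^n$ define

$$x(d)=\frac{\sqrt\mu}{2}D\,(2v+d+Qd),\qquad y(d)=\frac{\sqrt\mu}{2}D^{-1}(2v+d-Qd). \tag{3}$$

This pair is the central point with products $\gamma\mu/2$ exactly when $2v+d=\sqrt{(Qd)^2+2\gamma e}$. We solve such equations approximately by the following procedure.

**The tracking procedure.** The input is a tolerance $0<\delta\le1$ and two vectors with

$$p^0\ge\sqrt{(z^0)^2+e},\qquad \|p^0\|^2-\|z^0\|^2\le4n. \tag{4}$$

The aim is a vector $f$ such that

$$\Big\|p^0+f-\sqrt{(z^0+Qf)^2+e}\,\Big\|_\infty\le\delta. \tag{5}$$

Put $s^0=\sqrt{(p^0)^2-(z^0)^2}$, $\sigma=e-s^0$, and $\lambda=\ln(14n)/\delta$. We construct a continuous polygonal path $f(t)$, $0\le t\le1$, with $f(0)=0$, and return $f(1)$. Along the path write

$$p=p^0+f,\quad z=z^0+Qf,\quad s=s^0+t\sigma,\quad \phi=\sqrt{z^2+s^2},\quad r=p-\phi .$$

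Thus $r(0)=0$, and (5) says that $\|r(1)\|_\infty\le\delta$.

To *correct* an index $i$ means to set, using the values at the current time,

$$u_i=-\lambda\sinh(\lambda r_i),\qquad c_i=\cosh(\lambda r_i),\qquad (\cos\theta_i,\sin\theta_i)=(z_i,s_i)/\phi_i. \tag{6}$$

These numbers are initialized by (6) at $t=0$ and stay fixed until the next correction of $i$. The path is extrapolated linearly with velocity $\dot f=u$. Define

$$\begin{aligned}
a_i&=u_i-(Qu)_i\cos\theta_i-\sigma_i\sin\theta_i,\\
b_i&=-(Qu)_i\sin\theta_i+\sigma_i\cos\theta_i,\\
\rho_i&=c_i+a_i^2+b_i^2 .
\end{aligned} \tag{7}$$

They change only when some index is corrected. The *age* of $i$ is the integral of $\rho_i$ since the last correction of $i$, or since $t=0$ if there has been none. We use either of two rules.

*Rule D (deterministic).* Correct $i$ whenever its age reaches $1/(12\lambda^2)$. Ties are handled in any order.

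*Rule R (randomized).* Put

$$\ell=2\ln(10^6n\lambda^2),\qquad \Lambda=12\lambda^2\ell,\qquad J=\lceil500\Lambda n\rceil .$$

At $t=0$, and after each correction of $i$, draw for $i$ an independent exponential variable of mean 1. Correct $i$ when $\Lambda$ times its age reaches that value. Abandon the run if $J$ corrections have been made.

Given $\epsilon>0$ and an integer $k\ge1$, the complete algorithm is as follows.

*Step 0:* Set $(x,y):=(x^1,y^1)$.

*Step 1:* Compute the quantities (2), and set $d:=0$.

*Step 2:* For $j=1,\dots,k$, put $\gamma=2^{-j}$ and $\nu=\sqrt{2\gamma}$, and run the tracking procedure with

$$p^0=\frac{2v+d-\gamma e/5}{\nu},\qquad z^0=\frac{Qd}{\nu},\qquad \delta=\frac{\nu}{20}.$$

Under Rule R, repeat the run independently until its output satisfies (5). Then set $d:=d+\nu f$.

*Step 3:* Set $(x,y):=(x(d),y(d))$.

*Step 4:* Return to Step 1 unless $x^Ty\le\epsilon$.

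REMARK 1. Steps 1–3 form one *cycle*. The matrix $Q$ is the same in all $k$ stages of Step 2.

REMARK 2. The neighborhood $\|XYe-\mu e\|\le\mu/12$ used in [9] is contained in $N$. Every starting point allowed there is therefore allowed here.

REMARK 3. For structured problems, $Q$ is stored implicitly. A *partition tree* is a binary tree of index sets whose root is $\{1,\dots,n\}$, whose leaves are singletons, and in which each inner node $T$ is the disjoint union of its children $T_1,T_2$. We say that $M$ is *given with hierarchical rank* $\tau\ge1$ if we have its diagonal, a partition tree of height $h=O(\log n)$, and for every inner node a representation

$$M_{TT}=\operatorname{diag}(M_{T_1T_1},M_{T_2T_2})+U_TV_T^T, \tag{8}$$

where $U_T$ and $V_T$ have at most $\min\{\tau,|T|\}$ columns. Lemma 3.4 shows that this covers matrices of small treewidth.

## 3. CONVERGENCE ANALYSIS

We first show that a cycle has the required effect, and then bound its cost.

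LEMMA 3.1. *The matrix $K$ is nonsingular. For $d\in\mathbb R^n$, let $\pi=2v+d$ and $z=Qd$. Then:*

(i) $\|Qd\|\le\|d\|$.

(ii) $y(d)=Mx(d)+q$.

(iii) $4x_i(d)y_i(d)=\mu(\pi_i^2-z_i^2)$, *and $(x(d),y(d))>0$ if $\pi_i>|z_i|$ for all $i$.*

(iv) $v^T\pi\le n+x(d)^Ty(d)/\mu$.

*Proof.* We have $\xi^TK\xi\ge\|\xi\|^2$ for all $\xi$, so $K$ is nonsingular. Let $\xi=K^{-1}d$ and $\eta=DMD\xi$. Then $d=\xi+\eta$ and $Qd=\xi-\eta$. Hence $\|d\|^2-\|Qd\|^2=4\xi^T\eta\ge0$, which is (i).

By (3), $x(d)-x=\sqrt\mu D\xi$ and $y(d)-y=\sqrt\mu D^{-1}\eta=M(x(d)-x)$. This gives (ii), and (iii) is immediate from (3).

Finally, (i) and (iii) give

$$4x(d)^Ty(d)/\mu=\|2v+d\|^2-\|Qd\|^2\ge4n+4v^Td=4(v^T\pi-n).\qquad\blacksquare$$

Consider now a run of the tracking procedure with input satisfying (4). We have $s^0\ge e$ and $\|s^0\|^2\le4n$. Consequently

$$\phi(t)\ge s(t)\ge e,\qquad \|\sigma\|^2\le4n,\qquad \lambda\ge1 .$$

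LEMMA 3.2. *At all times, $\|a\|^2+\|b\|^2\le2u^Ta+4n$.*

*Proof.* By (7), the pair $(u_i-a_i,b_i)$ is a rotation of $((Qu)_i,\sigma_i)$. Therefore

$$\|u-a\|^2+\|b\|^2=\|Qu\|^2+\|\sigma\|^2\le\|u\|^2+4n .$$

Expanding the first term proves the claim. ■

The next lemma bounds the error caused by using stale values in (6).

LEMMA 3.3. *At a time between corrections, suppose that the age of $i$ is at most $1/(12\lambda^2)$. Then*

$$c_i\le2\cosh(\lambda r_i),\qquad \frac{d}{dt}\cosh(\lambda r_i)\le-u_ia_i+\frac{\rho_i}{4}.$$

*Proof.* We omit the index $i$. Let $t_0$ be the time of its last correction or initialization, and put

$$\kappa=\frac{1}{24\lambda^2\sqrt c}.$$

Both $2\sqrt c\,|a|$ and $2\sqrt c\,|b|$ are at most $\rho$. The bound on the age thus gives

$$\int_{t_0}^t|a|\le\kappa,\qquad \int_{t_0}^t|b|\le\kappa .$$

Let $P=z\cos\theta+s\sin\theta$ and $B=-z\sin\theta+s\cos\theta$. Then

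$$\phi^2=P^2+B^2,\quad \dot P=u-a,\quad \dot B=b,\quad P(t_0)=\phi(t_0),\quad B(t_0)=0 .$$

On $[t_0,t]$ we have $|B|\le\kappa<1\le\phi$, so $P$ stays positive. It follows that

$$0\le1-\frac P\phi\le\phi-P=\frac{B^2}{\phi+P}\le\kappa^2. \tag{9}$$

Since $p-P$ has derivative $a$,

$$|r(t)-r(t_0)|=\Big|\int_{t_0}^ta-(\phi-P)\Big|\le2\kappa .$$

Now $2\lambda\kappa\le1/12$, and $\ln\cosh$ is 1-Lipschitz. Hence the hyperbolic cosine lies in $[c/2,2c]$ on the interval between $\lambda r(t_0)$ and $\lambda r(t)$. This proves the first assertion. With the mean value theorem it also gives

$$|\lambda\sinh(\lambda r)+u|\le4\lambda^2c\kappa=\frac{\sqrt c}{6},\qquad |\lambda\sinh(\lambda r)|\le2\lambda c. \tag{10}$$

Differentiating $r=p-\sqrt{P^2+B^2}$, we find

$$\dot r-a=\Big(1-\frac P\phi\Big)(u-a)-\frac B\phi\,b .$$

We have $|u|\le\lambda c$ and $\kappa\lambda c\le\sqrt c$. So (9) implies

$$|\dot r-a|\le\kappa\,(\sqrt c+|a|+|b|). \tag{11}$$

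Since $2\lambda c\kappa\le\sqrt c/12$, the bounds (10) and (11) yield

$$\begin{aligned}
\lambda\sinh(\lambda r)\,\dot r
&=-ua+(\lambda\sinh(\lambda r)+u)\,a+\lambda\sinh(\lambda r)(\dot r-a)\\
&\le-ua+\frac{c+3\sqrt c\,|a|+\sqrt c\,|b|}{12}\\
&\le-ua+\frac{3c+\frac32a^2+\frac12b^2}{12}\le-ua+\frac\rho4 .\qquad\blacksquare
\end{aligned}$$

PROPOSITION 3.1. *Suppose that, up to a time $t^*\le1$, finitely many corrections are made and no age exceeds $1/(12\lambda^2)$. Then*

$$\|r(t^*)\|_\infty\le\delta,\qquad \int_0^{t^*}\sum_i\rho_i\,dt\le28n. \tag{12}$$

*Under Rule D, the procedure returns a vector satisfying (5) after at most $336\,n\lambda^2$ corrections. If $Q$ is given explicitly, it takes $O(n^2\delta^{-2}\log^2n)$ operations.*

*Proof.* The function $\Psi=\sum_i\cosh(\lambda r_i)$ is continuous, and $\Psi(0)=n$. Between corrections, Lemmas 3.2 and 3.3 give

$$\begin{aligned}
\dot\Psi&\le2n-\tfrac12\big(\|a\|^2+\|b\|^2\big)+\tfrac14\sum_i\rho_i\\
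&=2n+\tfrac12\sum_ic_i-\tfrac14\sum_i\rho_i
\le2n+\Psi-\tfrac14\sum_i\rho_i .
\end{aligned}$$

Thus $\Phi(t)=\Psi(t)+\frac14\int_0^t\sum_i\rho_i$ satisfies $\dot\Phi\le2n+\Phi$. It follows that

$$\Phi(t^*)\le3n\exp(1)-2n<7n .$$

This proves the integral bound. It also gives $\exp(\lambda|r_i|)\le2\Psi\le14n$, that is, $|r_i|\le\delta$.

Under Rule D, the hypothesis holds up to any given correction. Each correction accounts for its own share $1/(12\lambda^2)$ of the integral in (12). Hence there are at most $336\,n\lambda^2$ corrections, and the run reaches $t=1$.

To carry out the run, store $f,Qf,u,Qu$, the other quantities in (6) and (7), and the ages. Since $\rho$ is constant between corrections, we can find the next correction and advance to it in $O(n)$ operations. A correction changes $Qu$ by a multiple of one column of $Q$, so it also costs $O(n)$. ■

PROPOSITION 3.2. *Let a cycle start at $(x,y)\in N$. Every call in Step 2 satisfies (4). After the stage with parameter $\gamma$, the point $(x(d),y(d))$ lies in $N$, and $x(d)^Ty(d)\le\gamma\,x^Ty$.*

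*Proof.* In the first stage $\nu=1$, $z^0=0$, and $p^0=2v-e/10$. Since $e\le p^0\le2v$, condition (4) holds.

Suppose that the stage with parameter $\gamma$ returns a vector satisfying (5). For the updated $d$, write $\pi=2v+d$, $z=Qd$, and $\chi=\sqrt{z^2+2\gamma e}$. As $\nu\delta=\gamma/10$, condition (5) becomes

$$\frac{\gamma}{10}\le\pi_i-\chi_i\le\frac{3\gamma}{10}\qquad(1\le i\le n). \tag{13}$$

By Lemma 3.1, the point $(x(d),y(d))$ is feasible and positive. Moreover,

$$\pi_i^2-z_i^2=2\gamma+(\pi_i-\chi_i)(\pi_i+\chi_i),$$

and hence

$$\frac\gamma2\le\frac{x_i(d)y_i(d)}{\mu}\le\frac\gamma2+\frac{3\gamma}{20}\pi_i. \tag{14}$$

Put $\Gamma=x(d)^Ty(d)/\mu$. Since $v\ge e/\sqrt2$, part (iv) of Lemma 3.1 gives $e^T\pi\le\sqrt2\,(n+\Gamma)$. Summing (14) and using $3\sqrt2/20<1/4$, we obtain

$$\Gamma\le\frac{n\gamma}{2}+\frac\gamma4(n+\Gamma).$$

Therefore $\Gamma\le n\gamma$, which is the asserted reduction. The left inequality in (14) now shows that the point belongs to $N$.

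The next stage has $\gamma'=\gamma/2$ and $\nu'^2=\gamma$. By (13), its input satisfies

$$\nu'p^0=\pi-\gamma e/10\ge\chi\ge\sqrt{z^2+\nu'^2e}.$$

Also

$$\nu'^2\big(\|p^0\|^2-\|z^0\|^2\big)\le\|\pi\|^2-\|z\|^2=4\Gamma\le4n\nu'^2 .$$

So (4) holds again,ach stage in turn, and the proof follows by induction. ■

We turn to structured matrices. The *graph* of $M$ joins distinct indices $i,j$ when $M_{ij}\ne0$ or $M_{ji}\ne0$. A *tree decomposition of width* $w\ge1$ is a tree of index sets, called bags, each of size at most $w+1$. Every index and every edge must lie in a bag, and the bags containing any one index must form a subtree. As usual, we take the number of bags to be $O(n)$ and assume that $M$ is given by its nonzero entries. The following reduction is standard.

LEMMA 3.4. *From a tree decomposition of width $w$, a representation of $M$ with hierarchical rank $O(w\log n)$ can be constructed in $O(nw\log^2n)$ operations.*

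*Proof.* Traverse the bags depth first, always visiting the child with the largest subtree last. List the indices in order of first appearance. Cut this list at any position, and let $\mathcal B$ be the bag in which the last index before the cut first appears.

Suppose that an index $i$ before the cut has a neighbor after the cut. Then $i$ lies in a bag visited no later than $\mathcal B$, and also in a bag visited no earlier than $\mathcal B$. By connectedness, $i$ lies in $\mathcal B$ or in a proper ancestor of $\mathcal B$ that still has an unvisited child. At each such ancestor, the path to $\mathcal B$ enters a subtree of at most half the size. There are thus $O(\log n)$ such ancestors and $O(w\log n)$ such indices $i$.

Form the partition tree by bisecting the list repeatedly, with $|T_1|\le|T_2|$. The off-diagonal part of $M_{TT}$ is supported on the rows and columns of $O(w\log n)$ indices of $T_1$. These rows and columns, paired with unit vectors, provide $U_T$ and $V_T$. Since $M$ has $O(nw)$ nonzero entries, each level of the tree takes $O(nw\log n)$ operations. ■

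The next lemma is the familiar recursive use of the Woodbury formula (see [4]).

LEMMA 3.5. *Suppose that $M$ is given with hierarchical rank $\tau$. In $O(n\tau^{\omega-1}\log^2n)$ operations one can compute a representation*

$$Q=\sum_TF_TG_T^T, \tag{15}$$

*where $T$ runs over the partition tree, and $F_T,G_T$ have at most $\tau$ columns and vanish outside the rows in $T$.*

*Proof.* After scaling $U_T$ and $V_T$ by $D$, we have

$$K_{TT}=\Delta_T+U_TV_T^T,\qquad \Delta_T=\operatorname{diag}(K_{T_1T_1},K_{T_2T_2}).$$

Principal submatrices of $M$ are positive semidefinite, so $K_{TT}$ and $\Delta_T$ are nonsingular. Therefore $C_T=I+V_T^T\Delta_T^{-1}U_T$ is nonsingular, and

$$K_{TT}^{-1}=\Delta_T^{-1}-\big(\Delta_T^{-1}U_TC_T^{-1}\big)\big(\Delta_T^{-T}V_T\big)^T .$$

Working upward from the leaves, we obtain $K_{TT}^{-1}$ as a sum with one factored term for each node $W\subseteq T$. The term of $W$ has at most $\min\{\tau,|W|\}$ columns.

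Applying this term or its transpose to at most $\tau$ vectors costs $O(|W|\tau^{\omega-1})$. To see this, split the matrices into square blocks of order $\min\{\tau,|W|\}$. Thus $\Delta_T^{-1}U_T$ and $\Delta_T^{-T}V_T$ cost $O(h|T|\tau^{\omega-1})$, and the remaining work at $T$ costs no more. Summing over the tree gives $O(h^2n\tau^{\omega-1})$. Finally, double all terms and absorb $-I$ into those of the leaves. ■

For a vector $g$ and a node $T$, let $g_T$ be obtained from $g$ by setting the entries outside $T$ to zero.

LEMMA 3.6. *Let $Q$ be given by (15), and let $\Omega$ be an $m\times n$ matrix. For vectors $u,\beta,\beta'$, put $g_i=\beta_i+\beta_i'(Qu)_i$. After $O(nhm\tau)$ initial operations, one can*

(i) *compute any entry of $Qu$ in $O(h\tau)$ operations;*

(ii) *compute $\Omega g_T$ for any node $T$ in $O(hm\tau)$ operations;*

(iii) *change $u_i,\beta_i,\beta_i'$ for any one index $i$ in $O(h^2m\tau)$ operations.*

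*Proof.* Let $\Omega_i$ be column $i$ of $\Omega$, and let $F_W[i]$ be row $i$ of $F_W$. For nodes $T\subseteq W$, store

$$\zeta_W=G_W^Tu,\qquad Z_{T,W}=\sum_{i\in T}\beta_i'\,\Omega_iF_W[i],$$

and for each node $T$ store

$$\eta_T=\sum_{i\in T}\beta_i\Omega_i+\sum_{T'\subseteq T}Z_{T',T'}\zeta_{T'} .$$

Two nodes are either nested or disjoint. Hence

$$(Qu)_i=\sum_{W\ni i}F_W[i]\,\zeta_W,\qquad \Omega g_T=\eta_T+\sum_{W\supsetneq T}Z_{T,W}\zeta_W,$$

which proves (i) and (ii). At inner nodes,

$$Z_{T,W}=Z_{T_1,W}+Z_{T_2,W},\qquad \eta_T=\eta_{T_1}+\eta_{T_2}+Z_{T,T}\zeta_T .$$

These recurrences initialize the $O(nh)$ stored objects within the stated bound.

A change at $i$ affects only objects whose subscripts all contain $i$, and there are $O(h^2)$ of them. Update each affected $\zeta_W$ with one row of $G_W$, and then use the recurrences from the leaf upward. This proves (iii). ■

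We also need the following bound of Achlioptas [1]. If the entries of $\Omega$ are independent and equal to $\pm m^{-1/2}$ with equal probability, then for fixed $g$ and $0<\varepsilon\le1/2$,

$$\Pr\Big\{\big|\,\|\Omega g\|^2-\|g\|^2\big|>\varepsilon\|g\|^2\Big\}\le2\exp(-m\varepsilon^2/8). \tag{16}$$

PROPOSITION 3.3. *If $Q$ is given by (15), a vector satisfying (5) can be found in an expected number*

$$O\big(n\tau\,\delta^{-2}\log^8(n/\delta)\big)$$

*of operations.*

*Proof.* We analyze Rule R first and then show how to simulate it.

*Success of Rule R.* The exponential distribution is memoryless. So, given the past, index $i$ is corrected at rate $\Lambda\rho_i$. More explicitly, the time to the next correction is exponential with rate $\Lambda\sum_i\rho_i$, and its index is chosen with probability proportional to $\rho_i$.

A run draws at most $n+J\le6002\,n\lambda^2\ell$ exponential variables. Since $\ell\le\exp(\ell/2)$, the probability that one of them is at least $\ell$ is at most

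$$6002\,n\lambda^2\exp(-\ell/2)<0.01 .$$

If none is, then every age stays below $\ell/\Lambda=1/(12\lambda^2)$.

Let $t^*$ be the first time at which the run ends or an age reaches $1/(12\lambda^2)$. By (12), the expected number of corrections up to this stopping time is

$$\Lambda\,\mathbb E\int_0^{t^*}\sum_i\rho_i\,dt\le28\Lambda n .$$

By Markov's inequality, this number reaches $J$ with probability at most $0.056$. Outside these two exceptional events, $t^*=1$ and (5) holds. Thus Rule R succeeds with probability at least $0.9$.

*Simulation.* Put

$$\varepsilon=\frac1{6h},\qquad m=\lceil288h^2\ln(80nJ)\rceil,$$

and draw $\Omega$ as in (16). For a node $T$, define

$$\rho(T)=\sum_{i\in T}\rho_i,\qquad \tilde\rho(T)=\sum_{i\in T}c_i+\|\Omega a_T\|^2+\|\Omega b_T\|^2 .$$

Both are positive. Denote their values at the root by $\rho_*$ and $\tilde\rho_*$. The *state* of the run consists of the current numbers (6). Call it *accurate* if $|\tilde\rho(T)-\rho(T)|\le\varepsilon\rho(T)$ for every node $T$.

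We use thinning [21]. One *trial* consists of three steps.

1. Advance $t$ by an exponential variable of rate $2\Lambda\tilde\rho_*$. If this passes 1, stop at $t=1$.
2. Descend from the root to a leaf $i$, choosing between the two children with probabilities proportional to their values of $\tilde\rho$. Let $\psi_i$ be the product of the probabilities used.
3. Compute $\rho_i$ exactly, and correct $i$ with probability $\min\{1,\rho_i/(2\tilde\rho_*\psi_i)\}$.

In an accurate state, the probability of passing from $T$ to a child $T'$ is at least $(1-2\varepsilon)\rho(T')/\rho(T)$. Hence

$$\tilde\rho_*\psi_i\ge(1-\varepsilon)(1-2\varepsilon)^h\rho_i\ge(1-3h\varepsilon)\rho_i=\rho_i/2 .$$

A completed trial therefore corrects $i$ with probability exactly $\rho_i/(2\tilde\rho_*)$. So $i$ is corrected at rate $\Lambda\rho_i$, just as under Rule R. The probability that a completed trial makes some correction is $\rho_*/(2\tilde\rho_*)\ge1/3$.

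It follows that, for each fixed $\Omega$, the simulation and Rule R have the same law up to the first inaccurate state. In particular, they have the same probability of succeeding while visiting only accurate states.

A run of Rule R itself is independent of $\Omega$. It has at most $J$ states before it ends, and each involves fewer than $4n$ vectors $a_T,b_T$. Condition on that run and apply (16). The probability that one of these states is inaccurate is at most

$$8nJ\exp(-m\varepsilon^2/8)\le0.1 .$$

Thus the simulation succeeds, visiting only accurate states, with probability at least $0.8$. The expected number of trials made in accurate states is at most $3J$. We abandon the simulation after $30J$ trials, which by Markov's inequality leaves a success probability of at least $0.7$.

*Cost.* By (7), both $a$ and $b$ have the form treated in Lemma 3.6. A correction changes only one entry of $u$ and of each coefficient vector. We keep one copy of that structure for $a$ and one for $b$, together with the sums $\sum_{i\in T}c_i$.

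We also store $f(t)$ as $\bar f+tu$. When $u_i$ changes, we change $\bar f_i$ so that $f$ stays continuous, and we update the vectors $G_W^T\bar f$ for $W\ni i$. Then $f_i(t)$ and $(Qf(t))_i$, and hence the numbers (6), are available in $O(h\tau)$ operations.

A trial queries $O(h)$ nodes and makes at most one update, so it costs $O(h^2m\tau)$. Initialization and a direct test of (5) cost $O(nhm\tau)$. The total for one attempt is

$$O(Jh^2m\tau)=O(n\tau\lambda^2\ell^2h^4)=O\big(n\tau\delta^{-2}\log^8(n/\delta)\big).$$

Fewer than two independent attempts are needed on average. ■

We can now prove the main result. From here on, Rule R is understood to be carried out by the simulation above.

THEOREM 3.1. *Let $M$ be positive semidefinite, let $(x,y)\in N$, and let $k\ge1$ be an integer. One cycle produces a point $(\hat x,\hat y)\in N$ with*

$$\hat x^T\hat y\le2^{-k}\,x^Ty .$$

(i) *Under Rule D, the cycle is deterministic. It takes one inversion of order $n$ and $O(2^kn^2\log^2n)$ further operations.*

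(ii) *If $M$ is given with hierarchical rank $\tau$, then under Rule R the cycle takes an expected number*

$$O\big(n\tau^{\omega-1}\log^2n+2^kn\tau\,(k+\log n)^8\big)$$

*of operations. Only the running time, and not the guarantee on the output, depends on chance.*

*Proof.* The guarantee is Proposition 3.2, since every accepted run satisfies (5). In stage $j$ we have $\delta^{-2}=200\cdot2^j$. Summing the bound of Proposition 3.1 over $j\le k$ proves (i). Lemma 3.5 and the corresponding sum in Proposition 3.3 prove (ii). The remaining work consists of $O(k)$ products with $Q$ and $O(kn)$ other operations, and fits within either bound. ■

Put $L=\log\big(2+(x^1)^Ty^1/\epsilon\big)$.

COROLLARY 3.1. *Under assumptions (i) and (ii) of Section 2, use Rule D with*

$$k=\max\big\{1,\ \lceil\log_2(n^{\omega-2}/\ln^2n)\rceil\big\}.$$

*Each cycle takes $O(n^\omega)$ operations and multiplies the gap by at most $n^{2-\omega}\ln^2n$. The algorithm stops after $O(1+L/\log n)$ cycles. The constants may depend on $\omega$.*

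*Proof.* Since $\omega>2$, we have $2^kn^2\log^2n=O(n^\omega)$ and $k=\Omega(\log n)$. Apply Theorem 3.1(i). ■

COROLLARY 3.2. *Under the same assumptions, suppose that a tree decomposition of width $w$ is given for the graph of $M$. With Rule R and $k=1$, the algorithm finds a feasible point with $x^Ty\le\epsilon$ in $\tilde O(nw^{\omega-1}L)$ expected operations.*

*Proof.* Combine Lemma 3.4 with Theorem 3.1(ii). There are $O(L)$ cycles. ■

An artificial problem, in the manner of [19], removes the need for a starting point without destroying the structure.

COROLLARY 3.3. *Suppose that $M$ is positive semidefinite and that (1) has a solution with $\|x^*\|_\infty\le R$, where $R>0$ is known. Put*

$$\varrho=1+3\|RMe+q\|_\infty,\qquad L=\log(2+nR\varrho/\epsilon).$$

*Then one can find $x,y\ge0$ with*

$$x^Ty\le\epsilon,\qquad \|y-Mx-q\|_1\le\epsilon/R$$

*in $O(n^\omega(1+L/\log n))$ operations deterministically. Given a tree decomposition of width $w$, one can do so in $\tilde O(nw^{\omega-1}L)$ expected operations.*

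*Proof.* Consider the LCP of order $2n$ defined by

$$y=Mx+x'+q,\qquad y'=2Re-x,$$

with complementary pairs $(x,y)$ and $(x',y')$. Its matrix is positive semidefinite. Its graph is that of $M$ with one pendant vertex attached to each index, so the width is still $w$.

At the point $x=Re$, $x'=\varrho e$, all variables are positive, and all products lie between $\frac23R\varrho$ and $\frac43R\varrho$. This point therefore belongs to the neighborhood $N$ of the enlarged problem. Run the algorithm until $x^Ty+x'^Ty'\le\epsilon$.

The enlarged problem has the solution $x=x^*$, $x'=0$, at which $y'\ge Re$. Comparing the final iterate with this solution by positive semidefiniteness gives

$$\epsilon\ge x^Ty+x'^Ty'\ge x^Ty^*+y^Tx^*+x'^T(2Re-x^*)\ge R\|x'\|_1 .$$

Since $y-Mx-q=x'$, the result follows. ■

For example, consider minimizing the convex function $\varphi(\xi)=\frac12\xi^TH\xi+g^T\xi$, with $H$ symmetric, subject to $A\xi\ge\beta$ and $\xi\ge0$. Its optimality conditions are (1) with

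$$M=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}g\\-\beta\end{pmatrix}.$$

Suppose that $R$ bounds the entries of a primal-dual optimal pair $(\xi^*,\eta^*)$, and let $x=(\xi,\eta)$ be the output of Corollary 3.3. Then $\xi\ge0$ violates the constraints by at most $\epsilon/R$ in total, and

$$\varphi(\xi)-\varphi(\xi^*)\le(H\xi+g)^T(\xi-\xi^*)\le x^Ty+R\|x'\|_1\le2\epsilon .$$

For linear programs, the width in [12] refers to the graph joining two rows of $A$ that share a column. The rows meeting any one column form a clique and hence lie in one bag. A decomposition of that graph therefore yields one for the graph of $M$ with width larger by at most one.

With Gaussian elimination, a cycle in [9] costs $O(n^3)$ operations and has ratio about $1-4/(7\sqrt n)$. Corollary 3.1 gives the ratio $(\ln n)^2/n$ at the same order of cost. To reduce the gap by a fixed power of $n$, the bounds of [9] and [16] call for $O(\sqrt n\log n)$ Newton matrices and $O(\log n)$ inversions, respectively. Here a bounded number of inversions suffices.

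For problems of treewidth $w$, Corollaries 3.2 and 3.3 improve the bounds of [11, 13, 14] by a factor $w^{(3-\omega)/2}$, apart from logarithms. With the value of $\omega$ announced in [22], the exponent of $w$ falls from about $1.63$ to about $1.25$.

## 4. CONCLUSIONS

For monotone LCPs in exact arithmetic, one Newton matrix supports a much longer step than the classical analysis allows. In the dense case, extrapolation work of the same order as the inversion reduces the gap by a power of $n$. With a given tree decomposition of width $w$, halving the gap costs $\tilde O(nw^{\omega-1})$ expected operations, which matches the bound for one Newton step up to logarithmic factors.

The results have several limits. The iterates lie in $N$ and need not return to the narrow neighborhood of [9]. The method uses the entries or factors of the inverse, so it gives no new bound on the number of calls to a black-box linear solver. In the dense case, the gain in running time over [16] is logarithmic. The polynomial gain concerns structured matrices and requires $\omega<3$. We have not analyzed rounding errors, and the constants are too large for practical use.

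Two questions seem natural. One is whether the structured algorithm can be made deterministic. The other is whether the cost of a single nested dissection can be reached when separators shrink with the subproblems, as they do for planar graphs. For planar linear programs, the $\tilde O(n^{3/2})$ bound of [11] remains better than ours.
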